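# Dimensionality-free conditioning and noise bounds for low rank canonical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The span of $R$ rank-one tensors is approximated by spans of the same kind with a limited condition number. The worst-case error is shown to stop growing once the dimensionality $d$ reaches $R+1$, up to constants that depend on $R$ alone. The same tools give two-sided error bounds for the canonical approximation of noisy data, without assumptions on the factors of the signal: the multiplier $\sqrt{\ln d}$ is paid only for superfluous rank-one terms.

## 1 Introduction

A signal that is a sum of a few rank-one tensors can be separated from additive noise by a low-rank approximation. The gain is largest when the tensor has many short modes, since few parameters then describe many entries. The difficulty is that the set of tensors of canonical rank at most $R$ is in general not closed [2]: the rank-one terms can be arbitrarily large and almost cancel.

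Petrov and Zamarashkin [1] overcame this difficulty for two terms. They showed that the span of two $d$-dimensional rank-one tensors is close to a span of the same kind with condition number at most $\Omega$, for any $\Omega\ge d$. The error is a power of $1/\Omega$, with absolute constants. From this they derived an error bound of order $\sqrt{md^2\ln m}$ for a rank-one signal of size $m\times\dots\times m$ in standard Gaussian noise. They identify the extension to higher ranks as the main obstacle. Their experiments suggest errors of order $\sqrt{dm}$ for rank one and $\sqrt{Rdm\ln d}$ for rank $R$.

For fixed $d$, the rate at which terms must diverge is controlled by algebraic geometry. Lehmkuhl and Lickteig [3] bound it by an exponential of the number of parameters. Ganesh, Koiran and Oliveira [4] obtain polynomial bounds for special three-dimensional tensors. Bik, Draisma, Eggermont and Snowden [5] prove uniformity in the mode sizes. Uniformity in $d$ is known for the degrees of the defining equations, by Draisma and Kuttler [6], but that result gives no metric estimate.

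On the statistical side, the covering numbers of Zhang and Kileel [7] apply to every canonical rank, at the cost of a logarithm of the number of entries. Those for tree formats [8] give the order $\sqrt{dm\ln d}$ at fixed rank, which is also the scale of the best rank-one fit to pure noise [9].

This work asks *whether additional modes can keep creating worse degeneracies*. The answer is no. For every rank $R$, the worst trade-off between accuracy and conditioning is already present at dimensionality $R+1$ (Theorem 4.1). In particular, the approximation theorem of [1] holds for all ranks, with no restriction $\Omega\ge d$ and with constants independent of $d$.

The structure behind this result also shows when the logarithm in the noise bound is needed. If $r$ terms of the signal stand above the noise and $R$ terms are fitted, only the remaining $R-r$ terms pay it (Theorem 5.1).

## 2 Conditioning and noise functionals definition

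All tensors are real, and rank means canonical rank. We write $\|\cdot\|$ for the Frobenius norm of a tensor and for the operator norm of a linear map. The letters $c,C$ denote positive absolute constants, and $C_R$ denotes a constant depending only on $R$. Their values may change between occurrences.

For subspaces $L,L'$ of equal dimension with orthogonal projectors $P,P'$, put
$$\operatorname{dist}(L,L')=\|P-P'\|=\max_{v\in L,\ \|v\|=1}\|v-P'v\|.\tag{1}$$
Fix a format $m_1\times\dots\times m_d$ and $\Omega\ge1$. Extending the notation of [1], let $\mathcal Q_{r,\Omega}$ be the set of $r$-dimensional subspaces that have a basis $W=[w_1\ \dots\ w_r]$ of unit rank-one tensors with $\operatorname{cond}_2(W)\le\Omega$. This set is compact and contains the coordinate subspaces. Since the columns have unit norm,
$$1/\sigma_{\min}(W)\le\operatorname{cond}_2(W)\le\sqrt r/\sigma_{\min}(W).\tag{2}$$
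Let $\mathcal Q_r$ be the closure of $\bigcup_\Omega\mathcal Q_{r,\Omega}$. The first quantity of interest is
$$\delta_{R,d}(\Omega)=\sup\ \max_{L\in\mathcal Q_r}\ \min_{L'\in\mathcal Q_{r,\Omega}}\operatorname{dist}(L,L').$$
The supremum is over $r\le R$ and over all formats with at most $d$ modes and at least $r$ entries. Thus $\delta_{R,d}\le1$, and it is nondecreasing in $R$ and $d$ and nonincreasing in $\Omega$. By continuity, upper bounds need only be proved for subspaces $L$ that have a rank-one basis.

The second quantity concerns a signal $T$ of rank at most $R$ and a noise tensor $N$. The hypothesis of [1] is that the output $V$ of an algorithm fits the data at least as well as the signal does:
$$\operatorname{rank}V\le R,\qquad\|V-(T+N)\|\le\|N\|.\tag{3}$$
Let $\varepsilon_R(T,N)$ be the supremum of $\|V-T\|$ over all $V$ satisfying (3). As observed in [1], squaring (3) gives
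$$\|V-T\|\le2(N,Z),\qquad Z=(V-T)/\|V-T\|.\tag{4}$$

## 3 Cluster framework

For unit rank-one tensors $w=\bigotimes_sw^{(s)}$ and $p=\bigotimes_sp^{(s)}$, define
$$\rho(w,p)^2=\sum_{s=1}^d\sin^2\angle(w^{(s)},p^{(s)}).$$
The function $\rho$ satisfies the triangle inequality, since each sine is the distance (1) between two lines. Also $(w,p)^2\le e^{-\rho(w,p)^2}$.

Let us first show that families which are far apart have almost orthogonal spans, however ill-conditioned each family is.

**Lemma 3.1 (Separation).** *Let $A,B$ be nonempty families of unit rank-one tensors with $|A|+|B|\le R$. Suppose that $\rho(a,b)\ge R^2$ for all $a\in A$, $b\in B$. Then*
$$|(v,v')|\le\frac{\|v\|\|v'\|}{2R}\qquad\text{for all }v\in\operatorname{span}A,\ v'\in\operatorname{span}B.$$

*Proof.* Put $q=|A||B|\le R^2/4$ and $\lambda=\ln(1+64R^6)$. Since $R\ge2$, we have $\lambda+1\le6R$, so $q(\lambda+1)\le R^4$.

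Each pair $(a,b)$ assigns the weight $\sin^2\angle(a^{(s)},b^{(s)})\le1$ to the mode $s$. Scan the modes in order. Close the current block as soon as its weight reaches $\lambda$ for some pair that has no block yet, and give the block to that pair. Every other waiting pair loses weight less than $\lambda+1$. Hence all pairs receive disjoint blocks $S_{ab}$ of weight at least $\lambda$.

Let $\bar a,\bar b$ be the products of the unit factors of $a,b$ over $S_{ab}$, and let $\theta=(\bar a,\bar b)$. Then $\theta^2\le e^{-\lambda}$. Let $E_{ab}$ act as
$$\bar a\,(\bar a-\theta\bar b)^*/(1-\theta^2)$$
on the modes of $S_{ab}$, and as the identity on the other modes. These operators commute, and $E_{ab}a=a$, $E_{ab}b=0$. The distance from $E_{ab}$ to the orthogonal projector $\bar a\bar a^*\otimes I$ is $|\theta|/\sqrt{1-\theta^2}\le1/(8R^3)$.

The operator
$$K=I-\prod_{a\in A}\Big(I-\prod_{b\in B}E_{ab}\Big)$$
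fixes every $a\in A$ and annihilates every $b\in B$. Replacing each $E_{ab}$ by the corresponding orthogonal projector gives a symmetric operator $K_0$ with
$$\|K-K_0\|\le\big(1+1/(8R^3)\big)^q-1\le1/(4R).$$
The claim follows from $(v,v')=(Kv,v')-(v,Kv')=((K-K^*)v,v')$. ∎

Given at most $R$ unit rank-one tensors, join two of them if $\rho<R^2$. The connected components will be called *clusters*. Each has $\rho$-diameter at most $R^3$. If $v_I$ lies in the span of the cluster $I$, then Lemma 3.1 gives
$$\sum_I\|v_I\|^2\le2\Big\|\sum_Iv_I\Big\|^2.\tag{5}$$

Let us now describe a single cluster. Suppose that $r\le R$ and $\rho(p,w_j)\le2R^3$ for $j=1,\dots,r$. Call a mode *narrow* if $\sin^2\angle(p^{(s)},w_j^{(s)})\le1/2$ for all $j$, and let $S_0$ be the set of narrow modes. At most $8R^7$ modes are not narrow.

Every $v\in\operatorname{span}\{w_j\}$ can be written as
$$v=\sum_{j=1}^rc_j\,u_j\otimes\bigotimes_{s\in S_0}\big(p^{(s)}+x_j^{(s)}\big),\qquad x_j^{(s)}\perp p^{(s)},\tag{6}$$
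where $u_j$ is the product of the remaining factors of $w_j$. Opening the brackets gives an orthogonal decomposition $v=\sum_{S\subset S_0}v_S$. Here $v_S$ takes the factors $x_j^{(s)}$ for $s\in S$ and the factors $p^{(s)}$ for $s\in S_0\setminus S$. The next lemma is a metric analogue of the low-support rank concentration used in identity testing [10].

**Lemma 3.2 (Low degree).** *In this setting, $\sum_S2^{|S|}\|v_S\|^2\le e^{65R^8}\|v\|^2$.*

*Proof.* In a narrow mode $\tan^2\le2\sin^2$, so $\sum_s\|x_j^{(s)}\|^2\le\eta^2:=8R^6$. For distinct narrow modes $s_1,\dots,s_k$ with $k\ge r$,
$$\sum_{j=1}^rc_j\,u_j\otimes\bigotimes_{i\le r}\big(x_j^{(s_i)}-x_i^{(s_i)}\big)\otimes\bigotimes_{r<i\le k}x_j^{(s_i)}=0,$$
because the $j$-th summand has a zero factor at $i=j$. Expanding gives
$$\|v_{\{s_1,\dots,s_k\}}\|\le\sum_{\emptyset\ne I\subset\{1,\dots,r\}}\|v_{\{s_i:\ i\notin I\}}\|\prod_{i\in I}\|x_i^{(s_i)}\|.$$
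Put $a_k^2=k!\sum_{|S|=k}\|v_S\|^2$, and take the Euclidean norm of both sides over the ordered tuples $(s_1,\dots,s_k)$. We obtain
$$a_k\le\sum_{l=1}^r\binom rl\eta^la_{k-l},\qquad k\ge r.$$
For $k<r$ we have $a_k\le\sqrt{R!}\,\|v\|$. With $B=2R\eta$ we have $(1+\eta/B)^r-1<1$, so induction gives $a_k\le\sqrt{R!}\,B^k\|v\|$ for all $k$. Therefore $\sum_k2^ka_k^2/k!\le R!\,e^{64R^8}\|v\|^2$. ∎

## 4 Bounds for the spans of rank-one tensors

The main result of the paper is the following.

**Theorem 4.1 (Stabilization in the dimensionality).** *Let $R\ge2$. For all $d$ and all $\Omega\ge1$,*
$$\delta_{R,d}(C_R\Omega)\le C_R\,\delta_{R,R+1}(\Omega).\tag{7}$$
*Moreover, there is a rational number $\nu_R\ge R^{-CR^6}$ such that*
$$C_R^{-1}\Omega^{-\nu_R}\le\delta_{R,d}(\Omega)\le C_R\,\Omega^{-\nu_R}\qquad\text{for all }d\ge R+1,\ \Omega\ge1.\tag{8}$$
*For rank two, $\nu_2=2$.*

The upper bound in (8) also holds for $d\le R$, by monotonicity. For individual tensors it takes the following form.

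**Corollary 4.1 (Bounded terms).** *For every tensor $T$ of rank at most $R$, in any format, and every $0<\epsilon<1$, there are tensors $T_1,\dots,T_R$ of rank at most one with*
$$\Big\|T-\sum_jT_j\Big\|\le\epsilon\|T\|,\qquad\|T_j\|\le C_R\,\epsilon^{-1/\nu_R}\|T\|.$$

*Proof.* Let $L$ be spanned by the terms of a shortest decomposition of $T$. Choose $L'\in\mathcal Q_{r,\Omega}$ within $\epsilon$ of $L$, where $\Omega=(C_R/\epsilon)^{1/\nu_R}$. Project $T$ onto $L'$ and apply (2). ∎

The plan of the proof of Theorem 4.1 is as follows.

- By Lemma 3.1, the clusters can be treated separately.
- Within a cluster, all but $R-1$ modes are regular: a suitable contraction in such a mode is boundedly invertible on the span. By Lemma 3.2, the losses in these contractions have a bounded sum.
- The regular modes are merged into one mode, and one auxiliary mode records their factors. This gives a span of dimensionality at most $R+1$.
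- A perturbation of the auxiliary span destroys the product structure inside the merged mode. An exponential series rebuilds that structure from the auxiliary mode, with a Lipschitz constant independent of $d$.

Write $\langle\ell,v\rangle_s$ for the contraction of $v$ with a vector $\ell$ in the mode $s$. The first lemma is a uniform version of a contraction argument used in [6].

**Lemma 4.1 (Injective contraction).** *Let $L\ne0$ be spanned by at most $R$ rank-one tensors. For all but at most $R-1$ modes $s$, there is a unit vector $\ell_s$ with $\|v\|\le C_R\|\langle\ell_s,v\rangle_s\|$ on $L$.*

*Proof.* First let $L\ne0$ be any subspace of $(\mathbb R^R)^{\otimes(R+1)}$ of dimension at most $R$. Let $f(k)$ be the largest dimension of the image of $L$ under contractions in the modes $1,\dots,k$. Then
$$R\ge f(0)\ge\dots\ge f(R)\ge1,$$
so $f(k)=f(k-1)$ for some $1\le k\le R$. Choose $\ell_1,\dots,\ell_k$ attaining $f(k)$.

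Suppose that $\ell_k$ annihilates a nonzero $v\in L$. Perturb $\ell_1,\dots,\ell_{k-1}$ slightly, so that their joint contraction does not annihilate $v$. The rank of the $k$-fold contraction does not decrease. The $(k-1)$-fold contraction then has rank at least $f(k)+1$, a contradiction. Hence
$$\max_{s\le R}\ \max_{\|\ell\|=1}\ \min_{v\in L,\ \|v\|=1}\|\langle\ell,v\rangle_s\|>0.$$
This quantity is continuous on the compact Grassmannians of such subspaces, so it is at least $1/C_R$.

Now take $L$ as in the statement and any $R$ modes. Merge all the other modes into one. In each of the resulting $R+1$ modes the factors span at most $R$ dimensions, so the preceding bound applies. Thus any $R$ modes include one with the required property. ∎

**Lemma 4.2 (Regular modes).** *Let $L$ be the span of one cluster of at most $R$ tensors. There are a set $E$ of at most $R-1$ modes and, for $s\notin E$, unit vectors $\ell_s$ and numbers $\gamma_s\ge0$, such that*
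$$\sum_{s\notin E}\gamma_s\le C_R,\qquad\|v\|^2\le(1+\gamma_s)\|\langle\ell_s,v\rangle_s\|^2\quad(v\in L).\tag{9}$$

*Proof.* Apply Lemma 3.2 with $p=w_1$. For a narrow mode $s$, let $\tau_s$ be the trace on $L$ of the nonnegative quadratic form
$$\|v\|^2-\|\langle p^{(s)},v\rangle_s\|^2=\sum_{S\ni s}\|v_S\|^2.$$
These forms add up to $\sum_S|S|\,\|v_S\|^2$, so $\sum_s\tau_s\le C_R$. If $\tau_s\le1/2$, take $\ell_s=p^{(s)}$ and $\gamma_s=2\tau_s$.

At most $C_R$ modes remain, including those that are not narrow. For all but $R-1$ of them, Lemma 4.1 supplies $\ell_s$ with $\gamma_s\le C_R$. ∎

We can now carry out the reduction of dimensionality.

**Lemma 4.3 (Lifting).** *Let $d>R+1$, and let $L$ have a basis of $r\le R$ rank-one tensors forming one cluster. Put $\epsilon=\delta_{R,R+1}(\Omega)$. If $\epsilon$ is small enough in terms of $R$, there is $L'\in\mathcal Q_{r,C_R\Omega}$ with $\operatorname{dist}(L,L')\le C_R\epsilon$.*

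*Proof.* **The auxiliary span.** Let $X$ be the tensor space, and take $E,\ell_s,\gamma_s$ from Lemma 4.2. By (9), no factor in a mode $s\notin E$ is orthogonal to $\ell_s$. So the basis can be rescaled to
$$w_j=u_j\otimes z_j,\qquad z_j=\bigotimes_{s\notin E}\big(\ell_s+x_j^{(s)}\big),\qquad x_j^{(s)}\perp\ell_s,$$
where $u_j$ is a product over $E$. Put $H=\bigoplus_{s\notin E}\ell_s^\perp$ and $y_j=(x_j^{(s)})_{s\notin E}\in H$. Define $M:X\to X\otimes H$ by
$$Mw_j=w_j\otimes y_j,\qquad M=0\ \text{ on }L^\perp.$$
This is the classical encoding of points by commuting operators; see, for example, [11]. We need it to be bounded independently of $d$ and of the conditioning.

Let $G$, $G_s$ and $P_s$ be the Gram matrices of $(w_j)$, $(\langle\ell_s,w_j\rangle_s)$ and $(x_j^{(s)})$. Let $\mathbf 1$ be the all-ones matrix, and let $\circ$ denote the entrywise product. Then $G=G_s\circ(\mathbf 1+P_s)$, and (9) says that $G_s\circ P_s\preceq\gamma_sG_s$. By the Schur product theorem, entrywise multiplication by $\mathbf 1+P_s$ gives $G\circ P_s\preceq\gamma_sG$. The Gram matrix of $(Mw_j)$ is $\sum_sG\circ P_s$, so
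$$\|M\|^2\le\sum_s\gamma_s\le C_R.$$

The graph $\hat L=\{v\oplus Mv:v\in L\}$ is spanned by the tensors
$$u_j\otimes z_j\otimes(1,y_j)\in X\otimes(\mathbb R\oplus H).$$
Regard all modes outside $E$ as a single mode. These are then rank-one tensors with $|E|+2\le R+1$ modes. In this auxiliary format, choose $\hat L'\in\mathcal Q_{r,\Omega}$ with $\operatorname{dist}(\hat L,\hat L')\le\epsilon$.

**The perturbed operator.** A unit element $a\oplus b$ of $\hat L'$ is within $\epsilon$ of $\hat L$. Hence $a$ is within $\epsilon$ of $L$, and $\|b-Ma\|\le C_R\epsilon$. For small $\epsilon$ this forces $\|a\|\ge1/C_R$.

Thus $\hat L'$ is the graph of an operator $M'$ on an $r$-dimensional subspace $L''\subset X$. Setting $M'=M$ on the orthogonal complement of $L''$, we have
$$\operatorname{dist}(L,L'')\le C_R\epsilon,\qquad\|M-M'\|\le C_R\epsilon.\tag{10}$$
The unit rank-one basis of $\hat L'$ can be written as $a_j\otimes(1,y_j')$ with $a_j=u_j'\otimes z_j'$. Here $u_j'$ is a product over $E$, whereas $z_j'$ need not be a product. We have
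$$M'a_j=a_j\otimes y_j',\qquad\|a_j\|\le1,\qquad\sigma_{\min}[a_1\ \dots\ a_r]\ge1/(C_R\Omega).\tag{11}$$

**The return to $d$ modes.** The space $H^{\otimes k}$ is the orthogonal sum of the blocks $\ell_{s_1}^\perp\otimes\dots\otimes\ell_{s_k}^\perp$. Define a map $\Pi_k$ as follows. On a block with a repeated index it is zero. On any other block it places the factors in the modes $s_1,\dots,s_k$, inserts $\ell_s$ in the remaining modes outside $E$, and divides by $k!$.

Different sets $\{s_1,\dots,s_k\}$ give orthogonal images, and each set arises from $k!$ blocks. Therefore
$$\|\Pi_k\|\le\frac1{\sqrt{k!}},\qquad\sum_{k\ge0}\Pi_ky^{\otimes k}=\bigotimes_{s\notin E}\big(\ell_s+x^{(s)}\big)\quad\text{for }y=(x^{(s)})\in H.\tag{12}$$

Let $\Gamma$ be the contraction of $X$ with $\ell_s$ in all modes $s\notin E$, so that $\|\Gamma\|=1$. Let $M^{(k)}:X\to X\otimes H^{\otimes k}$ be the result of applying $M$ to the factor $X$ repeatedly, $k$ times, with $M^{(0)}=I$. Define $M'^{(k)}$ in the same way. Consider the operators on $X$ given by
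$$F=\sum_{k\ge0}(\Gamma\otimes\Pi_k)M^{(k)},\qquad F'=\sum_{k\ge0}(\Gamma\otimes\Pi_k)M'^{(k)}.$$
Telescoping and (10) give $\|M^{(k)}-M'^{(k)}\|\le kC_R^k\epsilon$. By (12),
$$\|F\|\le C_R,\qquad\|F-F'\|\le C_R\epsilon.$$

Since $M^{(k)}w_j=w_j\otimes y_j^{\otimes k}$ and $\Gamma w_j=u_j$, formula (12) gives $Fw_j=w_j$. So $F$ is the identity on $L$. With $P$ the projector onto $L$, every $a\in L''$ satisfies
$$\|F'a-a\|\le\|(F'-F)a\|+\|(F-I)(a-Pa)\|\le C_R\epsilon\|a\|.\tag{13}$$
Writing $y_j'=(x_j'^{(s)})$, we obtain in the same way
$$F'a_j=\Big(z_j',\bigotimes_{s\notin E}\ell_s\Big)\ u_j'\otimes\bigotimes_{s\notin E}\big(\ell_s+x_j'^{(s)}\big).$$
These tensors have rank one in the original format. Put $L'=F'L''$. Then (10) and (13) give $\operatorname{dist}(L,L')\le C_R\epsilon$. By (11), (13) and (2), the normalized tensors $F'a_j$ form a basis with condition number at most $C_R\Omega$. ∎

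It remains to treat a fixed dimensionality. We use the quantifier elimination bound of Basu, Pollack and Roy [12, Theorem 14.16]: a formula over $\mathbb R$ with two blocks of quantified variables, each of size at most $k$, and with polynomials of degree at most $D\ge2$, is equivalent to a quantifier-free formula with polynomials of degree at most $D^{Ck^2}$.

**Lemma 4.4 (Fixed dimensionality).** *For $R\ge2$, the function $\delta_{R,R+1}$ is semialgebraic, and $\delta_{R,R+1}(\Omega)\le C_R\Omega^{-\nu}$ for some $\nu\ge R^{-CR^6}$.*

*Proof.* Restricting each mode to the span of its $r$ factors can only increase the distance to $\mathcal Q_{r,\Omega}$. Hence $\delta_{R,R+1}$ is a maximum over finitely many formats with $m_s\le r$, and it is semialgebraic.

Fix one such format and $r$. Let $W,W'$ be two bases of unit rank-one tensors, with Gram matrices $G,G'$ and projectors $P,P'$. Each basis is described by at most $R^2(R+1)$ factor entries, and
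$$\|P-P'\|_F^2=2r-2\operatorname{tr}\big(G^{-1}W^*W'G'^{-1}W'^*W\big).$$
Consider the set of pairs $\epsilon,\tau>0$ with the following property: for every $W$ with $\det G>0$, there is $W'$ with $\det G'\ge\tau$ and $\|P-P'\|_F\le\epsilon$. After clearing denominators, this is a two-block formula of degree at most $CR^2$. The boundary of the set therefore lies in the union of the zero sets of finitely many nonzero polynomials of degree at most $\Delta\le R^{CR^6}$.

Let $\tau(\epsilon)\le1$ be the supremum of the admissible $\tau$. It is positive, because the bounded set of projectors $P$ contains a finite $\epsilon$-net of itself. The point $(\epsilon,\tau(\epsilon))$ is a zero of one of the polynomials. After division by a power of $\tau$, that polynomial has the form $p_0(\epsilon)+\tau p_1(\epsilon,\tau)$ with $p_0\not\equiv0$. Hence $\tau(\epsilon)\ge\epsilon^\Delta/C_R$ for small $\epsilon$. Since $\operatorname{cond}_2(W')^2\le r^r/\det G'$, we may take $\nu=2/\Delta$. ∎

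The upper bound in the next lemma uses the rescaling construction of [1], with a sharper estimate.

**Lemma 4.5 (Rank two).** *For $d\ge2$ and $\Omega\ge1$, we have $c\,\Omega^{-2}\le\delta_{2,d}(\Omega)\le C\,\Omega^{-2}$.*

*Proof.* For the upper bound, assume $\Omega\ge2$. Up to scaling, two independent rank-one tensors equal $\bigotimes_s(a_s\pm x_s)$, with $\|a_s\|=1$, $x_s\perp a_s$ and $\|x_s\|\le1$. Put $t^2=\sum_s\|x_s\|^2>0$. Their cosine is
$$\prod_s\frac{1-\|x_s\|^2}{1+\|x_s\|^2}\le e^{-2t^2}.$$
So the squared condition number is at most $\coth t^2\le1+t^{-2}$. If $t\ge2/\Omega$, no change is needed.

Otherwise, multiply all $x_s$ by a common number so that $t=2/\Omega$. In the expansion of the product, the parts of different degrees in $x$ are orthogonal, and the part of degree $k$ has norm at most $t^k/\sqrt{k!}$. Taking the sum and the difference of the two tensors, we see that for $t\le1$ their span is within $Ct^2$ of the span of the parts of degrees zero and one. That span is unchanged by the rescaling. This proves the upper bound.

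For the lower bound, let $L_0=\operatorname{span}\{e_1e_1^*,\ e_1e_2^*+e_2e_1^*\}$, which belongs to $\mathcal Q_2$ in the format $2\times2$. A unit rank-one matrix $A$ within $\epsilon$ of $L_0$ satisfies
$$|A_{22}|\le\epsilon,\qquad|A_{12}-A_{21}|\le2\epsilon,\qquad A_{12}A_{21}=A_{11}A_{22}.$$
It is therefore within $C\sqrt\epsilon$ of $\pm e_1e_1^*$. A basis of two such matrices has $1/\Omega\le\sigma_{\min}\le C\sqrt\epsilon$. ∎

*Proof of Theorem 4.1.* Put $\epsilon=\delta_{R,R+1}(\Omega)$. Since $\delta_{R,d}\le1$, in proving (7) we may assume that $\epsilon$ is small in terms of $R$, and that $d>R+1$.

Split a rank-one basis of $L$ into clusters with spans $L_I$. Lemma 4.3 gives spans $L_I'$ with condition numbers at most $C_R\Omega$ and with $\operatorname{dist}(L_I,L_I')\le\epsilon':=C_R\epsilon$. We may assume $\epsilon'\le1/(8R)$. By Lemma 3.1, the cosine between elements of different spans $L_I'$ is at most $1/(2R)+2\epsilon'\le3/(4R)$ in absolute value. Hence
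$$\Big\|\sum_Iv_I'\Big\|^2\ge\frac14\sum_I\|v_I'\|^2,\qquad v_I'\in L_I'.$$
So $L'=\sum_IL_I'$ belongs to $\mathcal Q_{r,C_R\Omega}$. By (1) and (5), $\operatorname{dist}(L,L')\le\sqrt{2R}\,\epsilon'$. This proves (7).

By Lemmas 4.4 and 4.5, the function $\delta_{R,R+1}$ is semialgebraic and positive. Its Puiseux expansion at infinity therefore starts with a positive multiple of $\Omega^{-\nu_R}$, where $\nu_R$ is rational and $\nu_R\ge R^{-CR^6}$. Monotonicity in $\Omega$ gives (8) for $d=R+1$. Inequality (7) and monotonicity in $d$ extend it to all larger $d$. Finally, Lemma 4.5 gives $\nu_2=2$. ∎

## 5 Bounds for the noise perturbation

In this section the format is $m\times\dots\times m$ with $m,d\ge2$, and $N$ has independent standard Gaussian entries. Put
$$n=d(m-1),$$
which is the number of parameters of a unit rank-one tensor. All constants in this section are absolute.

**Theorem 5.1 (The cost of superfluous terms).** *Let $R\ge1$ and $0\le r\le R$, and let $T$ be a fixed tensor of rank at most $R$.*

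*(a) Suppose that $T$ is at distance more than $C\sqrt{Rn\ln(2Rd)}$ from every tensor of rank less than $r$. For $r=0$ this condition is void. Then, with probability at least $1-e^{-Rn}$,*
$$\varepsilon_R(T,N)\le2\sqrt{(R-r)\,n\ln d}+C\sqrt{Rn\ln(2R)}.$$

*(b) If $\operatorname{rank}T\le r$, then, with probability at least $1-e^{-Rn}$,*
$$\varepsilon_R(T,N)\ge2\sqrt{(R-r)\,n\ln d}-C\sqrt{Rn\ln(2R)}.$$

The decomposition of $T$ may be non-unique and arbitrarily ill-conditioned. To keep the dependence on $R$ explicit, we apply the lemmas of Section 3 directly, together with standard Gaussian tools [13]. The counting step below is Dudley's random separation argument [14] combined with Warren's theorem [15].

**Lemma 5.1 (Polynomial images).** *Let $f$ be a polynomial map of degree at most $K\ge1$ in $h$ variables, and let $0<\epsilon\le1$. If $J$ vectors of the form $f(x)/\|f(x)\|$ are pairwise at distance at least $\epsilon$, then $\ln J\le Ch\ln(2K/\epsilon)$.*

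*Proof.* We may assume that $u=(\ln J)/h\ge1$. A Gaussian linear functional takes opposite signs on any two of the vectors with probability at least $\epsilon/\pi$. By the union bound, there are $q=\lceil2\pi(\ln J)/\epsilon\rceil$ functionals that give the $J$ vectors distinct sign patterns without zeros.

Warren's theorem states that $q\ge h$ polynomials of degree at most $K$ in $h$ variables have at most $(4eKq/h)^h$ such patterns. Hence $e^u\le32eKu/\epsilon$. The claim follows from $u\le e^{u/2}$. ∎

Fix unit rank-one tensors $t_1,\dots,t_R$ whose span contains $T$, allowing repetitions. For any unit rank-one tensors $v_1,\dots,v_R$, form the clusters of all $2R$ tensors, with $2R$ in place of $R$ in Section 3. Call a cluster *free* if it contains no $t_i$. Let $\mathcal Z_k$ be the set of unit tensors in $\operatorname{span}\{t_i,v_j\}$, over all choices of the $v_j$ that give exactly $k$ free clusters.

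**Lemma 5.2 (Free clusters).** *With probability at least $1-e^{-Rn}$, for all $k\le R$ and all $Z\in\mathcal Z_k$,*
$$(N,Z)\le\sqrt{kn\ln d}+C\sqrt{Rn\ln(2R)}.$$

*Proof.* The exponential map of a product of $d$ spheres is $1$-Lipschitz. It sends the ball of radius $\pi\sqrt d/2$ in $\mathbb R^n$ onto all unit rank-one tensors, up to sign. So these tensors have a $1$-net in the distance $\rho$ with at most $(1+\pi\sqrt d)^n\le(5\sqrt d)^n$ points.

Assign a center $p$ to each cluster. For a free cluster, take a net point within distance $1$ of one of its members. For any other cluster, take its first $t_i$. Every member is then within $2(2R)^3$ of its center. The *type* of a configuration consists of its partition into clusters, the centers, and the set of narrow modes of each cluster. The number of types with $k$ free clusters is at most
$$\chi_k=(2R)^{2R}\,2^{2Rd}\,(5\sqrt d)^{kn}.$$

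Fix a type and $0<\epsilon\le1$. Write a unit tensor of this type as $Z=\sum_IZ_I$. By (5), $\|Z_I\|^2\le2$. In the expansion (6) of each $Z_I$, discard all terms with $|S|>K$. By Lemma 3.2, this changes $Z$ by at most $\epsilon/8$ when $K=\lceil CR^8/\epsilon\rceil$.

The truncated tensor is a value of a polynomial map that depends only on the type and on $K$. The variables are the coefficients, the factors in the modes that are not narrow, and the vectors $x_j^{(s)}$. There are at most $2R(dm+1)\le6Rn$ variables, and the degree is at most $1+8(2R)^7+K$. In particular, the degree does not depend on $d$.

An $\epsilon$-separated family of unit tensors of this type remains $\epsilon/2$-separated after truncation and normalization. By Lemma 5.1, the logarithm of its size is at most $CRn\ln(2R/\epsilon)$. Dudley's entropy integral now bounds the expected supremum of $(N,Z)$ over the type by $C\sqrt{Rn\ln(2R)}$.

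By Gaussian concentration, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Take
$$t^2=2\ln\big((R+1)\chi_k\big)+2Rn\le kn\ln d+CRn\ln(2R),$$
and sum the probabilities over all types and all $k$. ∎

*Proof of Theorem 5.1.* (a) Assume that the event of Lemma 5.2 holds. Let $V\ne T$ satisfy (3), write it as a combination of $v_1,\dots,v_R$, and let $k$ be the number of free clusters. By (4),
$$\|V-T\|\le2\sqrt{kn\ln d}+C\sqrt{Rn\ln(2R)}.\tag{14}$$
Let $V_0$ be the sum of the terms of $V$ outside the free clusters. Then $\operatorname{rank}V_0\le R-k$. If $k\geq1$, apply Lemma 3.1 to the union of the free clusters and the union of the others. It gives
$$\|V_0-T\|\le2\|V-T\|\le C\sqrt{Rn\ln(2Rd)}.$$
The assumption on $T$ forces $R-k\ge r$, and this inequality is trivial for $k=0$. Substituting into (14) proves (a).

(b) Put $k=R-r$. We may assume that $k\ge1$ and that $d\ge CR^2$ with a large constant, since otherwise the claimed bound is nonpositive.

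Consider the normalized tensors $\bigotimes_s(1,x_s)$, where $x=(x_s)\in\mathbb R^n$ has all entries bounded by $(m-1)^{-1/2}$ in absolute value. For two of them, $\rho\ge\|x-x'\|/2$. Choose a maximal $2\sqrt{2\ln d}$-separated set of points $x$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so we obtain at least
$$\big(d/(4\pi e\ln d)\big)^{n/2}$$
unit rank-one tensors. Their pairwise inner products are at most $1/d$ in absolute value.

Form $k$ disjoint groups of these tensors, of a common size $J$ that is as large as possible. Then $\sqrt{2\ln J}\ge\sqrt{n\ln d}-C\sqrt n$. By the Sudakov–Fernique comparison with independent variables, the expected maximum of $(N,p)$ over each group is at least $\sqrt{1-1/d}\,(\sqrt{2\ln J}-C)$.

If one tensor $p_i$ is taken from each group, then $\|\sum_ip_i\|^2\le k(1+k/d)$. Hence
$$\xi=\max_{p_1,\dots,p_k}\frac{(N,\ p_1+\dots+p_k)}{\sqrt{k(1+k/d)}}$$
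is a $1$-Lipschitz function of $N$. Since $k/d\le d^{-1/2}$, its mean is at least $\sqrt{kn\ln d}-C\sqrt{Rn}$. By concentration, the same bound with a larger $C$ holds for $\xi$ with probability at least $1-e^{-Rn}$.

When $\xi>0$, the normalized maximizer $Z$ has rank at most $k$ and satisfies $(N,Z)\ge\xi$. The tensor $V=T+2(N,Z)Z$ satisfies (3) with equality of the norms, and $\|V-T\|\ge2\xi$. ∎

Let us compare the theorem with the experiments of [1]. For $R=r=1$, it gives an error of at most $C\sqrt{dm}$ as soon as $\|T\|\ge C\sqrt{dm\ln d}$. This is the logarithm-free law observed there. For $r=0$, it gives the empirical canonical formula of [1], with $\ln(2Rd)$ in place of $\ln d$.

The lower bound is not caused only by an unfavorable choice of $V$. Suppose that $T$ satisfies the assumptions of both (a) and (b), and that the two events used in the proof hold. Let $V$ satisfy (3) and have a squared residual within $n$ of the infimum. Put
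$$b_\pm=\max\Big\{0,\ \sqrt{(R-r)n\ln d}\pm C\sqrt{Rn\ln(2R)}\Big\}.$$
The proof of (a) gives $(N,V-T)\le b_+\|V-T\|$. The competitor $T+(N,Z)Z$ from (b) shows that the infimum is at most $\|N\|^2-b_-^2$. Hence
$$(\|V-T\|-b_+)^2\le b_+^2-b_-^2+n.$$
For fixed $R>r$ and $d\to\infty$, the least-squares error is therefore $(1+o(1))\sqrt{(R-r)n\ln d}$.

## 6 Discussion

Both results come from the same description of the span of $R$ rank-one tensors. The span splits into almost orthogonal clusters, and each cluster is concentrated in degrees bounded in terms of $R$. Cancellation takes place inside a cluster, where it can be reproduced with $R+1$ modes. The multiplier $\sqrt{\ln d}$ comes from choosing the positions of the clusters, and it is paid only for positions that the signal does not fix.

For the quantized formats proposed in [1], a real vector of length $M=2^d$ has $n=\log_2M$. If its rank $R$ is specified correctly and the signal satisfies condition (a) with $r=R$, every approximation satisfying (3) has error at most $C\sqrt{R\ln(2R)\log_2M}$. Each superfluous term raises the squared least-squares error by about $\log_2M\cdot\ln\log_2M$ as $M\to\infty$. By Corollary 4.1, the size of the terms needed to store the result to a given relative accuracy does not grow with $M$.

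The constants $C_R$ in Theorem 4.1 rest on compactness and are not explicit. The lower bound for $\nu_R$ is not claimed to be sharp. We also do not determine whether $R+1$ is the smallest dimensionality for which (7) holds, or whether the factor $\ln(2R)$ in Theorem 5.1 is necessary.
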